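# The Limits of Adaptivity in SGD: Tuning Step Sizes from Gradient Norms under Affine Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well SGD can adapt to unknown multiplicative noise when its step size is computed from the norms of the observed stochastic gradients, as in AdaGrad-Norm. For smooth, non-convex objectives with noise variance at most $\sigma_1^2\|\nabla F\|^2$, tuned SGD reaches gradient norm $\epsilon$ in $O(\rho/\epsilon^2)$ steps, where $\rho=1+\sigma_1^2$. We show that for every deterministic, horizon-free rule based on gradient norms, there is a $\theta$ between $1$ and the golden ratio such that the rule needs
$$\rho^{1+\theta}\epsilon^{-2}+\rho^{2+1/\theta}\epsilon^{-2/\theta}$$
steps, for arbitrarily large $\rho$ and up to an arbitrarily small loss in the exponents. For each such $\theta$, we give a tuning-free rule that attains this bound up to logarithmic factors. The best possible constant in a $1/T$ rate therefore scales as $\sigma_1^{3+\sqrt5}$. The optimal power rises to $\sigma_1^6$, which AdaGrad-Norm attains, under any one of three further requirements: an optimal rate under bounded variance, nonincreasing step sizes, or a guarantee on the average squared gradient.

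## 1 Introduction

Consider stochastic gradient descent (SGD),
$$w_{t+1}=w_t-\eta_tg_t,$$
on a smooth, non-convex function $F$. Suppose that the stochastic gradients are unbiased, with variance at most $\sigma_0^2+\sigma_1^2\|\nabla F(w_t)\|^2$. If $\sigma_1$ is known, its effect is mild. One caps the step size at order $1/(1+\sigma_1^2)$, and when $\sigma_0=0$ the squared gradient norm decays at rate $O((1+\sigma_1^2)/T)$ [GL13, BCN18].

Faw, Tziotis, Caramanis, Mokhtari, Shakkottai and Ward [FTC+22] proved that convergence does not require this knowledge. They analyzed AdaGrad-Norm,
$$\eta_t=\frac{\eta}{b_t},\qquad b_t^2=b_0^2+\sum_{s\le t}\|g_s\|^2,\tag{AG-Norm}$$
and obtained the rate $\widetilde O(1/\sqrt T)$ for all $\eta,b_0>0$. This is optimal in $T$ up to logarithms, but their constant grows as $\sigma_1^{13}$. Later analyses give $\sigma_1^{10}/T$ when $\sigma_0=0$ [WZMC23], and $\sigma_1^6/T$ if the noise also has light tails [AK23].

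These powers are far from $\sigma_1^2$. The gap could come from the analyses, from the particular formula (AG-Norm), or from the idea of tuning a step size by watching gradient norms. To separate these possibilities, we study all *norm rules*, in which $\eta_t$ is an arbitrary function of $\|g_1\|,\dots,\|g_t\|$.

### 1.1 Contributions, Key Challenges and Main Insights

We find the complete trade-off between noise level and accuracy that norm rules can achieve (Theorems 4 and 5). We also identify three settings in which no norm rule beats AdaGrad-Norm (Theorem 7). For guarantees of the form $\min_{t\le T}\|\nabla F(w_t)\|^2=\widetilde O(\sigma_1^a/T)$, with $\sigma_0=0$ and $\sigma_1\ge1$, the consequences are as follows.

| Step sizes | Optimal $a$ | Attained by |
|---|---|---|
| Tuned to $\sigma_1$ (previously known) | $2$ | Constant-step SGD |
| All norm rules | $3+\sqrt5\approx5.24$ | (Debt-SGD), Section 4 |
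| Norm rules with rate $\widetilde O(1/\sqrt T)$ under bounded variance | $6$ | AdaGrad-Norm |
| Nonincreasing norm rules | $6$ | AdaGrad-Norm |
| All norm rules, with the average over $t$ in place of the minimum | $6$ | AdaGrad-Norm |

The third row says that no redesign of the formula (AG-Norm) can keep the rate of [FTC+22] and lower the power $6$. The second row says how much can be gained by giving up that rate.

**Main Challenge 1: The rule is arbitrary.** A norm rule may use its entire history, raise its step size, or pause. A single hard instance can always be anticipated by a rule designed for it.

*Key Insight 1: Replay a descent as an ascent.* To descend through heavy noise, the iterates must trace a long zigzag path. The rule cannot see directions, so a noisier oracle can present the same norms and straighten that path into a climb. Fast descent at one noise level thus forces a high climb at a larger one. This gives a recursion on exponents, in the spirit of the "recursive improvement" of [FTC+22] but used for a lower bound.

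**Main Challenge 2: Beating AdaGrad-Norm.** Our lower bounds show that a better rule must slow down when norms are large and speed up again afterwards. The compensation argument of [FTC+22] relies on step sizes that essentially decrease.

*Key Insight 2: Treat excess movement as a debt.* We give the iterates a movement allowance in each round. Movement beyond it lowers the step size until it is repaid. A potential function comparing the true gradient with the debt then controls the bias.

**Related Work.** Drori and Shamir [DS20] proved that the tuned rate is optimal for SGD, even with adaptive step sizes. In our setting, their construction gives $\Omega((1+\sigma_1^2)/\epsilon^2)$ steps. We know of no larger published lower bound for the class of norm rules. We borrow two of their devices: placing a bump in a fresh coordinate at each step, and modifying a function away from the trajectory to bound it from below.

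Oracles that usually point the wrong way, and are corrected by a rare large gradient, appear in [RKK18]. Faw et al. [FRCS23] used multiplicative noise to make normalized and clipped SGD fail. Crawshaw and Liu [CL25] proved lower bounds under affine noise and relaxed smoothness for step sizes that depend only on the current gradient. Lower bounds for AdaGrad itself appear in [JMM24, Liu26]. Our bounds use ordinary smoothness and allow unlimited memory.

Carmon and Hinder [CH24] studied the price of adaptivity in convex optimization. For non-convex problems with uniformly controlled noise, tuning-free methods can match tuned SGD by comparing several runs [AK24, KJ24]. Such methods are not step-size rules for a single run.

## 2 Preliminaries

We use the model of [FTC+22], in which the law of $g_t$ may depend on the past. Let $\mathcal F_{t-1}$ be the history before $g_t$ is drawn, and write $\mathbb E_{t-1}$ for the conditional expectation. Put $G_t=\|\nabla F(w_t)\|$ and $x_+=\max\{x,0\}$. The notation $\widetilde O$ hides polylogarithmic factors.

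**Assumption 1 (Unbiased gradients).** $\mathbb E_{t-1}[g_t]=\nabla F(w_t)$.

**Assumption 2 (Affine variance).** $\mathbb E_{t-1}\|g_t-\nabla F(w_t)\|^2\le\sigma_0^2+\sigma_1^2G_t^2$.

**Assumption 3 (Smoothness and initial gap).** $F:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $F(w_1)-\inf F\le\Delta$.

With $\rho=1+\sigma_1^2$, these imply $\mathbb E_{t-1}\|g_t\|^2\le\sigma_0^2+\rho G_t^2$ and $G_t^2\le2L(F(w_t)-\inf F)$.

**Definition 1 (Norm rules).** A norm rule is a sequence of Borel functions $\psi_t:[0,\infty)^t\to[0,\infty)$. It runs SGD with $\eta_t=\psi_t(\|g_1\|,\dots,\|g_t\|)$, in every dimension and for every horizon. It is *nonincreasing* if $\eta_{t+1}\le\eta_t$ on every input.

Examples include fixed schedules, normalized and clipped SGD, AdaGrad-Norm with any exponent, and the scalar version of RMSProp.

**Definition 2 (Complexity).** Fix a norm rule. Let $N(\epsilon,\rho)$ be the least $T$, possibly infinite, such that
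$$\Pr\Big[\min_{t\le T}G_t<\epsilon\Big]\ge\frac12$$
on every instance with $L=\Delta=1$, $\sigma_0=0$ and $1+\sigma_1^2=\rho$. Define $N_{\rm add}(\epsilon)$ in the same way for $\sigma_0=1$ and $\sigma_1=0$.

Since $L$ and $\Delta$ are fixed, our lower bounds hold even for rules that know them. The following tool lets us ignore lower-boundedness while designing an instance. It is a variant of [DS20, Lemma 1], proved in Appendix A.

**Lemma 3 (Installing a floor).** Let $f$ be $1$-smooth, and suppose that $\mathcal A=\{w:f(w)\ge\frac12\|\nabla f(w)\|^2\}$ is nonempty. There is a $1$-smooth $F\ge0$ with $F=f$ and $\nabla F=\nabla f$ on $\mathcal A$.

## 3 Motivating the Proof

This section is heuristic, and the proofs do not depend on it.

**Climbing.** An oracle at noise level $\rho$ can point the wrong way with probability $1-O(1/\rho)$ and remain unbiased. With constant probability, it therefore drives the iterates uphill for about $\rho$ steps. Suppose that the greatest height it can reach against a given rule is $\rho^\theta$.

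**Descending.** From that height, let the objective fall with slope $\epsilon$, and let the stochastic gradients have norm $\sqrt\rho\,\epsilon$. Step sizes much larger than $1/\rho$ are counterproductive, so the descent takes $N\gtrsim\rho^{1+\theta}/\epsilon^2$ steps. A rule with large $\theta$ is therefore slow.

**Replaying.** The descent covers distance $\rho^\theta/\epsilon$ along the slope. Only a $1/\sqrt\rho$ fraction of each step points that way, so the path has length $P\approx\rho^{\theta+1/2}/\epsilon$. An oracle at noise level about $N$ can replay these $N$ norms while pointing uphill, and so reach height $P^2$. The definition of $\theta$ forces $P^2\lesssim N^\theta$, that is,
$$N\gtrsim\rho^{2+1/\theta}\epsilon^{-2/\theta}.$$
A rule with small $\theta$ is therefore slow too. The two powers of $\rho$ agree when $1+\theta=2+1/\theta$, which defines the golden ratio.

## 4 Main Results

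Let $\varphi=(1+\sqrt5)/2$. For $\theta\in[1,\varphi]$, put
$$N_\theta(\epsilon,\rho)=\frac{\rho^{1+\theta}}{\epsilon^2}+\frac{\rho^{2+1/\theta}}{\epsilon^{2/\theta}}.$$

**Theorem 4 (Lower bound).** For every norm rule, there is a $\theta\in[1,\varphi]$ with the following property. For every $\kappa\in(0,1)$, there are arbitrarily large $\rho$ such that
$$N(\epsilon,\rho)\ge N_\theta(\epsilon,\rho)^{1-\kappa}\qquad\text{for all }\epsilon\in(0,1].$$

Each of these bounds is attained. Given $\theta$, let $\nu_t=t^{\theta/2-1}$, start from $M_1=1$ and $q_1=0$, and set
$$\begin{gathered}
D_t=M_t^{1/\theta}+\frac{q_t}{\nu_t},\qquad \eta_t=\min\Big\{\frac1{D_t},\frac{\sqrt{M_t}}{\|g_t\|}\Big\},\qquad s_t=\eta_t\|g_t\|,\\
M_{t+1}=M_t+s_t^2,\qquad q_{t+1}=(q_t+s_t-\nu_t)_+ .
\end{gathered}\tag{Debt-SGD}$$
Here $s_t$ is the step length, $\nu_t$ is the allowance and $q_t$ is the debt. If $g_t=0$, then $\eta_t=1/D_t$. This is a norm rule, and it uses no problem parameters.

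**Theorem 5 (Matching upper bound).** Let Assumptions 1–3 hold, and let $\theta\in[1,\varphi]$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Put $\bar\rho=1+\sigma_1^2+\sigma_0^2/\epsilon^2$. With probability at least $1-\delta$, (Debt-SGD) satisfies $\min_{t\le T}G_t<\epsilon$, provided that
$$T\ge C(L,\Delta,\delta)\,\log^6(e\bar\rho)\,N_\theta(\epsilon,\bar\rho).$$

No two of the bounds $N_\theta$ with $1<\theta\le\varphi$ are comparable. A smaller $\theta$ is better as $\epsilon\to0$ and worse at constant accuracy.

**Corollary 6 (The optimal exponent).** The least $k$ for which some norm rule has $N(\epsilon,\rho)=\widetilde O(\rho^k/\epsilon^2)$ is $\varphi^2=(3+\sqrt5)/2$. Moreover, every norm rule satisfies
$$\limsup_{\rho\to\infty}\frac{\log N(1,\rho)}{\log\rho}\ge\varphi^2 .$$

Each of three features of AdaGrad-Norm raises this exponent to $3$.

**Theorem 7 (When the sixth power is necessary).** Fix a norm rule and $\kappa\in(0,1)$.

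(a) Suppose that $N_{\rm add}(\epsilon)\le\epsilon^{-4-o(1)}$ as $\epsilon\to0$. Then, for all sufficiently large $\rho$, we have $N(\epsilon,\rho)\ge\rho^{3-\kappa}/\epsilon^2$ at $\epsilon=\rho^{-1/2}$.

(b) Suppose that the rule is nonincreasing. Then, for arbitrarily large $\rho$, we have $N(\epsilon,\rho)\ge\rho^{3-\kappa}/\epsilon^2$ for all $\epsilon\in(0,1/2]$.

(c) For arbitrarily large $\rho$, some instance with $L=\Delta=1$, $\sigma_0=0$ and $1+\sigma_1^2=\rho$ has $\sum_{t\le2\rho^3}G_t^2\ge\rho^{3-\kappa}$ with probability at least $3/4$.

The next bound shows that all three parts are tight. For light-tailed noise it is due to Attia and Koren [AK23]. We include a short proof under Assumption 2 so that both sides use the same noise model.

**Proposition 8.** Under Assumptions 1–3, for each $T$, with probability at least $1-\delta$, (AG-Norm) satisfies
$$\sum_{t\le T}G_t^2\le C\,\big(\rho^3+\sigma_0\rho\sqrt T\big)\log^4(e\rho T),$$
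where $C$ depends only on $L,\Delta,\sigma_0,\eta,b_0$ and $\delta$.

### 4.1 Lower Bounding the Complexity via a Replay Argument

**Key Idea: Fix the norms first.** Once the norms are prescribed, the step sizes are known, and we can build the objective around them.

**Definition 9 (Plans).** Fix a norm rule. A *plan* consists of an accuracy $\epsilon\in(0,1]$, a starting value $y_1\in[\epsilon,1]$, an integer $n\ge0$, norms $\gamma_t\ge0$ for $t\ge1$, and speeds $u_t,v_t\in[0,\gamma_t/2]$ for $t\le n$. Put
$$\eta_t=\psi_t(\gamma_1,\dots,\gamma_t),\qquad X=\sum_{t\le n}\eta_tu_t,\qquad a_t=\max\{y_t,\epsilon\},$$
$$y_{t+1}=\begin{cases}y_t+\eta_tv_t,&t\le n\quad\text{(ascent)},\\ y_t-\eta_ta_t,&t>n\quad\text{(descent)}.\end{cases}$$
We require $\gamma_t\ge a_t$ for $t>n$. The *cost* of the ascent is
$$2+\max_{t\le n}\frac{\gamma_t^2}{y_t^2}+16\sum_{t\le n}c_t,\qquad c_t=1+\frac{\max\{u_t,v_t\}^2}{y_t^2},$$
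where an empty maximum is zero. The *exit time* $m^*$ is the least $m>n$ for which
$$\epsilon(\epsilon-y_{m+1})>\frac12+\frac{X^2}4+\frac14\sum_{t=n+1}^m\eta_t^2(\gamma_t^2-a_t^2),\tag{1}$$
and $m^*=\infty$ if there is none.

The speeds $u_t$ move one coordinate up a hill with a flat top, which stores height $X^2/4$. The speeds $v_t$ move a second coordinate up a parabola, which enlarges the gradient and hence the permitted variance. Inequality (1) says that the stored height has been spent.

**Lemma 10 (Realizing a plan).** Suppose that a plan satisfies one of the following.

(i) Its cost is at most $\rho$, and $\gamma_t^2\le\rho a_t^2$ for all $t>n$.

(ii) $n=0$, and $\gamma_t\le1$ for all $t$.

For every integer $T$ with $n<T\le m^*$, there is an instance with $L=\Delta=1$ on which, with probability at least $3/4$, $G_t\ge a_t$ for all $t\le T$. It has $\sigma_0=0$ and $1+\sigma_1^2=\rho$ in case (i), and $\sigma_0=1$ and $\sigma_1=0$ in case (ii). In particular, $N(\epsilon,\rho)\ge m^*$ in case (i), and $N_{\rm add}(\epsilon)\ge m^*$ in case (ii).

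**Definition 11 (Climbs).** A *climb* is an ascent with $y_1=1$ and $u_t=v_t$. Its *reach* is $R=y_{n+1}=1+X$. Let $R^*(\rho)$ be the supremum of the reach over climbs of cost at most $\rho$. The *climbing exponent* of the rule is
$$\theta_0=\limsup_{\rho\to\infty}\frac{2\log R^*(\rho)}{\log\rho}\in[0,\infty].$$
Given $\rho$ and $\epsilon$, the *standard descent* completes a climb to a plan by recursively setting $\gamma_t=\sqrt\rho\,a_t$ for $t>n$.

**Key Idea: Keep the norms and change the directions.** The norms of a standard descent can also be used to extend the climb that preceded it.

**Lemma 12 (Replaying the whole descent).** Suppose that some climb has cost at most $\rho$ and reach $R$. Let $\epsilon\in(0,1]$, and suppose that $N=N(\epsilon,\rho)$ is finite. Then $N\ge\rho R^2/(12\epsilon^2)$. Moreover, there is a climb with
$$\text{reach}\ge\frac{\sqrt\rho\,R^2}{24\epsilon},\qquad \text{cost}\le96N\Big(1+\frac{\sqrt\rho}R\Big).$$

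Replaying only the steep beginning of the descent gives a second recursion.

**Lemma 13 (Replaying the steep part).** Take a climb with cost at most $\rho$ and reach $R$, and let $\epsilon\in(0,1/2]$. Let $J\in[1,\infty]$ be the number of steps its standard descent takes to bring $y$ below $R/2$. Then $J$ does not depend on $\epsilon$, and the following hold.

(i) If $J<\infty$, there is a climb with reach at least $\sqrt\rho\,R/(8\log\rho)$ and cost at most $6\rho+16(1+4\log^2\rho)J$.

(ii) Some instance as in Lemma 10(i) has $\sum_{t\le2\rho^3}G_t^2\ge\min\{J,\rho^3\}R^2/4$ with probability at least $3/4$.

(iii) If the rule is nonincreasing, then $N(\epsilon,\rho)\ge JR^2/(12\epsilon^2)$.

### 4.2 Bounding the Bias via a Debt Argument

In this subsection and Appendix E, we write $\rho$ for $\bar\rho$. Thus $\mathbb E_{t-1}\|g_t\|^2\le\rho G_t^2$ whenever $G_t\ge\epsilon$. Without loss of generality, $L\ge1$ and $\inf F=0$. For a large constant $C_0=C_0(L,\Delta,\delta)$, put
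$$\bar r=C_0\,\rho\log^2(e\rho),\qquad \bar M=\bar r^{\,\theta},\qquad H=24L\bar M/\delta .$$
Let $\tau$ be the first $t$ such that $G_t<\epsilon$, or $F(w_t)>H$, or $M_t>\bar M$, or $t=T+1$.

**Key Idea: Let the debt pay for the bad times.** Since $D_t$ is known before $g_t$ is drawn, bias arises only when the step is clipped to length $\sqrt{M_t}$. Let
$$p_t=\Pr\big[\|g_t\|>D_t\sqrt{M_t}\ \big|\ \mathcal F_{t-1}\big].$$
Adapting the terminology of [FTC+22], call $t$ *good* if $\rho p_t\le1/4$, and *bad* otherwise.

At a bad time, there are two possibilities. If $G_t/D_t$ is small, then so is the bias. If it is large, any movement raises the debt faster than it can raise the gradient. We capture this by adding a gradient-dependent term to the objective, as Wang et al. [WZMC23] do with a different term.

**Lemma 14 (Stopped descent inequality).** For $C_0$ sufficiently large,
$$\mathbb E\,F(w_\tau)+\frac14\,\mathbb E\sum_{t<\tau,\ t\text{ good}}\frac{G_t^2}{D_t}\le8L\bar M .$$

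### 4.3 Wrapping up

Theorem 4 follows by comparing the climb from Lemma 12 with the definition of $\theta_0$ (Appendix C). The same comparison for Lemma 13 gives $JR^2\gtrsim\rho^{1+\theta_0+1/\theta_0}\ge\rho^3$, up to an arbitrarily small loss in the exponent. This yields Theorem 7(b,c), while part (a) uses a constant sequence of norms (Appendix D). Theorem 5 follows from Lemma 14 by counting the rounds spent in debt (Appendix E).

For Corollary 6, observe that $\max\{1+\theta,2+1/\theta\}\ge\varphi^2$, with equality at $\theta=\varphi$. Apply Theorem 4 with $\epsilon=1$, and Theorem 5 with $\theta=\varphi$.

**Remark 15 (Scope).** The lower bounds concern deterministic rules that are given neither the horizon nor the dimension. The hard instances have dimension linear in the horizon, and they exploit the fact that Assumption 2 bounds only a second moment. Except in Theorem 7(a), the bounds hold along an unbounded sequence of noise levels. This is enough to rule out better guarantees that are uniform in $\sigma_1$.

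## 5 Conclusion

Gradient norms carry enough information to recover the optimal dependence on $T$, but not the dependence on $\sigma_1$ that tuning provides. Among norm rules that retain the rate of [FTC+22], AdaGrad-Norm has the optimal power $\sigma_1^6$. Among all norm rules, the optimal power is $\sigma_1^{3+\sqrt5}$, and the family (Debt-SGD) attains the entire trade-off with accuracy.

## Appendix A: Preliminaries

**Proof of Lemma 3.** We use the convex-envelope construction of [ALM18]. Define
$$U(x)=\inf_{w\in\mathcal A}\Big\{f(w)+\langle\nabla f(w),x-w\rangle+\tfrac12\|x-w\|^2\Big\}.$$
Each quadratic in the infimum is at least $f$, by smoothness, and is nonnegative, because $w\in\mathcal A$. Hence $U\ge\max\{f,0\}$, and $U=f$ on $\mathcal A$.

Let $V=U+\frac12\|\cdot\|^2$, let $W$ be the convex envelope of $V$, and put $F=W-\frac12\|\cdot\|^2$. The function $\max\{f,0\}+\frac12\|\cdot\|^2$ is a convex minorant of $V$, so
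$$\max\{f,0\}\le F\le U .$$

The function $V-\|\cdot\|^2$ is an infimum of affine functions. Therefore
$$V(x+h)+V(x-h)\le2V(x)+2\|h\|^2.$$
Shifting all points of a convex combination by $\pm h$ shows that $W$ satisfies the same inequality. Thus $F-\frac12\|\cdot\|^2$ is continuous and midpoint concave, hence concave. Also, $F+\frac12\|\cdot\|^2$ is convex. These two properties are the standard characterization of $1$-smoothness.

Finally, $F-f$ is nonnegative and vanishes on $\mathcal A$, so its gradient vanishes there. ∎

## Appendix B: Building the Hard Instances

**Proof of Lemma 10.**

*Step 1: The objective.* For $\ell\ge0$, let $h_\ell$ be the even function with $h_\ell(0)=0$ and $h_\ell'(x)=(\min\{x,\ell-x\})_+$ for $x\ge0$. It is nonnegative and $1$-smooth, so $h_\ell\ge\frac12(h_\ell')^2$. Moreover,
$$h_\ell(\pm\ell)=\ell^2/4,\qquad h_\ell'(0)=h_\ell'(\pm\ell)=0 .$$
Let $\chi(y)=y^2/2$ for $y\ge\epsilon$, and $\chi(y)=\epsilon y-\epsilon^2/2$ otherwise. Then
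$$\chi'(y)=\max\{y,\epsilon\},\qquad \chi(y)-\tfrac12\chi'(y)^2=-\epsilon(\epsilon-y)_+ .$$

For $t>n$, put $\ell_t=\eta_t\sqrt{\gamma_t^2-a_t^2}$. On $\mathbb R^{T+2}$, with basis $e_x,e_y,e_1,\dots,e_T$, define
$$f(x,y,z)=\frac12+h_X(x)+\chi(y)+\sum_{t=n+1}^Th_{\ell_t}(z_t),\qquad w_1=(0,y_1,0).$$
This function is separable and $1$-smooth, with $w_1\in\mathcal A$ and $f(w_1)\le1$. Let $F$ be given by Lemma 3. It satisfies Assumption 3 with $L=\Delta=1$.

*Step 2: The oracle.* Take mutually independent random signs $\xi_t$ and Bernoulli variables $B_t$, $t\le n$, with means
$$\pi_t=\frac{c_t}{4\sum_{s\le n}c_s}.$$
Call round $t\le T$ *on plan* if all earlier $B_s$ are zero. In such a round, with $d_t=u_te_x+v_te_y$, return
$$g_t=\begin{cases}-d_t+\xi_t\sqrt{\gamma_t^2-\|d_t\|^2}\;e_t+\dfrac{B_t}{\pi_t}\big(\nabla F(w_t)+d_t\big),&t\le n,\\[2mm] \nabla F(w_t)+\xi_t\sqrt{\gamma_t^2-a_t^2}\;e_t,&t>n.\end{cases}$$
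In every other round, return the exact gradient. This oracle is unbiased. With probability at least $3/4$, all $T$ rounds are on plan.

*Step 3: The trajectory.* We claim that in an on-plan round $t$:

- all earlier norms are $\|g_s\|=\gamma_s$;
- the first two coordinates of $w_t$ are $\sum_{s\le\min\{t-1,n\}}\eta_su_s$ and $y_t$;
- $z_s=\pm\ell_s$ for $n<s<t$, and $z_s=0$ for $s\ge t$.

This holds at $t=1$. Suppose that it holds at $t$. If $t\le n+1$, then $y_t\ge\epsilon$, so $f(w_t)-\frac12\|\nabla f(w_t)\|^2\ge\frac12$. If $t>n+1$, then
$$f(w_t)-\tfrac12\|\nabla f(w_t)\|^2=\frac12+\frac{X^2}4+\frac14\sum_{s=n+1}^{t-1}\ell_s^2-\epsilon(\epsilon-y_t)_+\ge0,$$
because $t-1<m^*$. In both cases $w_t\in\mathcal A$, so $\nabla F(w_t)=\nabla f(w_t)$.

It follows that $G_t\ge a_t$, and that $\nabla F(w_t)=a_te_y$ when $t>n$. If round $t+1$ is also on plan, then $\|g_t\|=\gamma_t$, and the SGD update gives the claim at $t+1$.

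*Step 4: The variance.* In an on-plan round $t\le n$, we have $G_t\ge y_t$. Hence
$$\|\nabla F(w_t)+d_t\|^2\le2G_t^2+4\max\{u_t,v_t\}^2\le4c_tG_t^2 .$$
The variance is then at most
$$\gamma_t^2+\frac{4c_tG_t^2}{\pi_t}\le\Big(\frac{\gamma_t^2}{y_t^2}+16\sum_{s\le n}c_s\Big)G_t^2\le(\rho-1)G_t^2 .$$
In an on-plan round $t>n$, the variance is $\gamma_t^2-a_t^2$. This is at most $(\rho-1)G_t^2$ in case (i), and at most $1$ in case (ii). All other rounds have zero variance. ∎

## Appendix C: Replaying a Descent as an Ascent

**Proof of Lemma 12.** Follow the climb by its standard descent. Lemma 10 gives $m:=m^*\le N$. Put $\lambda_t=\eta_ta_t$ and
$$Y=\sum_{t=n+1}^m\lambda_t=R-y_{m+1}\ge\epsilon-y_{m+1}.$$
We have $\frac12+\frac14(R-1)^2\ge R^2/6$, since this is equivalent to $(R-3)^2\ge0$. Also $\rho\ge2$, since every cost is at least $2$. So (1) implies
$$\epsilon Y>\frac{R^2}6+\frac\rho8\sum_{t=n+1}^m\lambda_t^2 .\tag{2}$$
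For all $\lambda$, we have $\epsilon\lambda-\rho\lambda^2/8\le2\epsilon^2/\rho$. Hence $2N\epsilon^2/\rho\ge R^2/6$, which is the first claim.

Now extend the climb to length $m$, using the same norms $\gamma_{n+1},\dots,\gamma_m$. The step sizes are unchanged. Call $t\in(n,m]$ *active* if $\lambda_t\ge Y/(2N)$. Set $u_t=v_t=\gamma_t/2$ at active times and $u_t=v_t=0$ at the others. Denote the new positions by $y_t'$.

An active step advances $y'$ by
$$\frac{\sqrt\rho\,\lambda_t}2\ge h:=\frac{\sqrt\rho\,Y}{4N}.$$
The active times carry at least half of $Y$. By (2), the new reach is therefore at least $\sqrt\rho\,Y/4\ge\sqrt\rho R^2/(24\epsilon)$.

For $t>n$, we have $\gamma_t\le\sqrt\rho R$ and $y_t'\ge R$. Thus $\gamma_t^2/(y_t')^2\le\rho$, and
$$\sum_{t=n+1}^m\frac{v_t^2}{(y_t')^2}\le\frac{\rho R^2}4\sum_{i\ge0}\frac1{(R+ih)^2}\le\frac\rho4+\frac{\rho R}{4h}\le\frac\rho4+\frac{6N\sqrt\rho}R,$$
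where the last step uses $Y\ge R^2/6$. The new cost is at most
$$\rho+\rho+16\Big(N+\frac\rho4+\frac{6N\sqrt\rho}R\Big)\le96N\Big(1+\frac{\sqrt\rho}R\Big),$$
since $\rho\le12N$ by the first claim. ∎

We record two consequences of Definition 11 and the monotonicity of $R^*$.

- **(L)** For every real $\alpha<\theta_0$, there are arbitrarily large $\rho$ admitting a climb with cost at most $\rho$ and $R^2\ge\rho^\alpha$.
- **(U)** For every real $\beta>\theta_0$, there is a constant $K_\beta$ such that every climb satisfies $\text{reach}^2\le K_\beta\,\text{cost}^\beta$.

**Proof of Theorem 4.** Take $\alpha<\theta_0$, and take $\rho$ as in (L). For every $\epsilon\in(0,1]$, Lemma 12 gives
$$N(\epsilon,\rho)\ge\frac{\rho^{1+\alpha}}{12\epsilon^2}.\tag{3}$$
If $\theta_0<\beta<\infty$, apply (U) to the new climb from that lemma:
$$\frac{\rho^{1+2\alpha}}{576\,\epsilon^2}\le K_\beta\Big(192\,N(\epsilon,\rho)\,\rho^{(1-\alpha)_+/2}\Big)^\beta .$$
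Hence, for some $c_\beta>0$ independent of $\rho$ and $\epsilon$,
$$N(\epsilon,\rho)\ge c_\beta\,\rho^{(1+2\alpha)/\beta-(1-\alpha)_+/2}\,\epsilon^{-2/\beta}.\tag{4}$$
Both bounds hold trivially when $N(\epsilon,\rho)=\infty$.

*Case 1: $\theta_0\ge\varphi$.* Take $\theta=\varphi$. Since $N_\varphi\le2\rho^{1+\varphi}/\epsilon^2$, it suffices to use (3) with $\alpha<\varphi$ close to $\varphi$.

*Case 2: $1\le\theta_0<\varphi$.* Take $\theta=\theta_0$. As $\alpha,\beta\to\theta_0$, the exponents in (3) and (4) tend to those of the two terms of $N_\theta$.

*Case 3: $\theta_0<1$.* Take $\theta=1$ and $\beta<1$, so that $\epsilon^{-2/\beta}\ge\epsilon^{-2}$. As $\alpha,\beta\to\theta_0$, the exponent of $\rho$ in (4) tends to
$$2+\frac1{\theta_0}-\frac{1-\theta_0}2>3,$$
read as $+\infty$ if $\theta_0=0$. This suffices because $N_1\le2\rho^3/\epsilon^2$.

In each case, first fix $\alpha$ and $\beta$ in terms of $\kappa$. Then take $\rho$ large enough to absorb the constants. ∎

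## Appendix D: Forcing the Sixth Power

**Proof of Lemma 13.** Put $m=n+J$. For $n<t\le m$, we have $y_t\in[R/2,R]$. Since $\epsilon\le R/2$, it follows that $a_t=y_t$ at these times, so $J$ does not depend on $\epsilon$. Also $m\le m^*$, because (1) requires $y$ to fall below $\epsilon$. If $J<\infty$, then $y_{m+1}<R/2\le y_m$ gives
$$\sum_{t=n+1}^m\eta_t>\frac12,\qquad \sum_{t=n+1}^{m-1}\eta_t\le1 .\tag{5}$$

(i) Let $\Lambda=2\log\rho$. Extend the climb to length $m$ with the norms of the descent, which lie in $[\sqrt\rho R/2,\sqrt\rho R]$. We choose the new speeds $u_t=v_t$ in one of two ways.

If some new $\eta_t$ is at least $1/\Lambda$, use $v_t=\gamma_t/2$ at one such time and zero at the other new times. The reach is at least $\sqrt\rho R/(4\Lambda)$. The cost is at most $2\rho+16(J+\rho/4)$.

Otherwise, use $v_t=\Lambda y_t'$ as long as the new position satisfies $y_t'\le\sqrt\rho R/(4\Lambda)$, and zero afterwards. These speeds are at most $\gamma_t/2$. If the threshold is passed, the reach is as claimed. If it is not passed before the last step, then (5) and the bound $\log(1+x)\ge x/2$ on $[0,1]$ give
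$$y'_{m+1}=R\prod_{t=n+1}^m(1+\Lambda\eta_t)\ge Re^{\Lambda/4}=\sqrt\rho R,$$
which again suffices. The cost is at most $2\rho+16(1+\Lambda^2)J$.

(ii) Apply Lemma 10 with $T=n+\min\{J,\lceil\rho^3\rceil\}$. Since $n\le\rho/16$, we have $T\le2\rho^3$. Each descent round up to $T$ has $a_t\ge R/2$.

(iii) If $J=\infty$, then $m^*=\infty$ and Lemma 10 applies. If $J=1$, use Lemma 12. Otherwise, (5) and monotonicity give $\eta_t\le1/(J-1)\le1$ for all $t\ge m$. For such $t$,
$$(\epsilon-y_{t+1})_+\le(\epsilon-y_t)_++\epsilon\eta_t .$$
Indeed, this is an equality if $y_t\le\epsilon$. If $y_t>\epsilon$, then $y_{t+1}=(1-\eta_t)y_t\ge(1-\eta_t)\epsilon$.

We may assume that $m^*$ is finite. Since $y_m\ge\epsilon$, summing gives $\epsilon-y_{m^*+1}\le\epsilon m^*/(J-1)$. By (1), the left side exceeds $R^2/(6\epsilon)$. Therefore
$$N(\epsilon,\rho)\ge m^*\ge\frac{(J-1)R^2}{6\epsilon^2}\ge\frac{JR^2}{12\epsilon^2}.\qquad∎$$

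**Proof of Theorem 7(b,c).** By Lemma 13(ii,iii), it suffices to find, for arbitrarily large $\rho$, a climb of cost at most $\rho$ with $JR^2\ge\rho^{3-\kappa/2}$. If $\theta_0=\infty$, use (L) with $\alpha=3$.

Otherwise, take $\alpha<\theta_0<\beta$ with $\beta-\alpha<1$, and take the climbs from (L). We may assume that $J<\infty$. Lemma 13(i) and (U) give
$$6\rho+16(1+4\log^2\rho)J\ge\Big(\frac{\rho^{1+\alpha}}{64K_\beta\log^2\rho}\Big)^{1/\beta}.$$
Since $(1+\alpha)/\beta>1$, the term $6\rho$ is negligible for large $\rho$. Hence
$$JR^2\ge\rho^{\alpha+(1+\alpha)/\beta-o(1)}.$$
As $\alpha,\beta\to\theta_0$, the quantity $\alpha+(1+\alpha)/\beta$ tends to $1+\theta_0+1/\theta_0\in[3,\infty]$. ∎

**Proof of Theorem 7(a).** Throughout, take $\gamma_t=1$ for all $t$. This fixes one sequence of step sizes. Put $S_m=\sum_{t\le m}\eta_t$ and $Q_m=\sum_{t\le m}\eta_t^2$.

*Step 1: The rate under bounded variance determines the growth of $S_m$.* For small $\epsilon$, use the plan with $n=0$ and $y_1=\epsilon$. Then $a_t=\epsilon$ for all $t$. By Lemma 10(ii), there is an $m\le\epsilon^{-4-o(1)}$ such that
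$$\epsilon^2S_m>\frac12+\frac{Q_m}8 .$$
Cauchy–Schwarz gives $S_m^2\le mQ_m\le8\epsilon^2mS_m$. Consequently,
$$\frac1{2\epsilon^2}<S_m\le8\epsilon^2m,\qquad m>\frac1{16\epsilon^4},\qquad Q_m\le64\epsilon^4m\le\epsilon^{-o(1)} .$$

Given a large $t$, choose $\epsilon=(16t)^{-1/4}$. Then $m>t$, so $Q_t\le t^{o(1)}$ and $S_t\le t^{1/2+o(1)}$. Choosing instead $\epsilon=t^{-1/(4+\omega)}$, for any fixed $\omega>0$, gives $m\le t$ and $S_t\ge\frac12t^{2/(4+\omega)}$. Thus
$$S_t=t^{1/2+o(1)},\qquad Q_t\le t^{o(1)}.\tag{6}$$

*Step 2: These step sizes are slow under multiplicative noise.* Use the plan with
$$\epsilon=\rho^{-1/2},\qquad y_1=1,\qquad n=\lfloor(\rho-3)/20\rfloor,\qquad u_t=\tfrac12,\qquad v_t=0 .$$
Its cost is at most $3+20n\le\rho$. Since $a_t\in[\epsilon,1]$, we have $a_t\le\gamma_t\le\sqrt\rho\,a_t$. So Lemma 10(i) applies, and $X=S_n/2$.

Suppose that $m=m^*\le\rho^{4-\kappa}$. The step on which $y$ falls below $\epsilon$ lowers it by at most $\max_{t\le m}\eta_t\le\sqrt{Q_m}$. Each later step lowers it by $\epsilon\eta_t$. Hence (1) gives
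$$\frac{S_n^2}{16}<\epsilon\big(\sqrt{Q_m}+\epsilon S_m\big)=\sqrt{\frac{Q_m}\rho}+\frac{S_m}\rho .$$
By (6), the left side is at least $\rho^{1-o(1)}$, while the right side is at most $\rho^{1-\kappa/2+o(1)}$. This is impossible for large $\rho$. Therefore $N(\epsilon,\rho)\ge\rho^{4-\kappa}=\rho^{3-\kappa}/\epsilon^2$. ∎

## Appendix E: Obtaining the Convergence Rate for Debt-SGD

We keep the notation of Section 4.2, and put
$$r_t=M_t^{1/\theta},\quad \bar\nu=\rho^{\theta/2-1},\quad \mu_t=\max\{\nu_t,\bar\nu\},\quad \bar G=\sqrt{2LH},\quad \Lambda=\log_2(2\bar M).$$
Note that $\nu_t\le\bar\nu$ exactly when $t\ge\rho$. The events $\{t<\tau\}$ and $\{t\text{ good}\}$ belong to $\mathcal F_{t-1}$. For $t<\tau$, we have $G_t\le\bar G$. For large $C_0$, we also have $\bar G\ge4L$, $\bar M>4$ and $1+\log\rho\le\Lambda\le\bar M$.

Every step at most doubles $M_t$, and a clipped step exactly doubles it. Hence $M_\tau\le2\bar M$, and at most $\Lambda$ steps before $\tau$ are clipped. It follows that
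$$\sum_{t<\tau}s_t^2\le2\bar M,\qquad \mathbb E\sum_{t<\tau}p_t\le\Lambda,\qquad \mathbb E\,\#\{t<\tau:t\text{ bad}\}\le4\rho\Lambda .\tag{7}$$

**Proof of Lemma 14.**

*Step 1: A one-step inequality.* Fix $t<\tau$. By Cauchy–Schwarz, the clipping bias satisfies
$$\Big\|\mathbb E_{t-1}[\eta_tg_t]-\frac{\nabla F(w_t)}{D_t}\Big\|\le\frac{\mathbb E_{t-1}\big[\|g_t\|\mathbf 1\{\|g_t\|>D_t\sqrt{M_t}\}\big]}{D_t}\le\frac{\sqrt{\rho p_t}\,G_t}{D_t}.$$
Write $\bar s_t=\mathbb E_{t-1}s_t$. Smoothness gives
$$\mathbb E_{t-1}F(w_{t+1})-F(w_t)\le I_t+\frac L2\mathbb E_{t-1}s_t^2,\qquad I_t:=\min\Big\{\frac{G_t^2}{D_t}\big(\sqrt{\rho p_t}-1\big),\ G_t\bar s_t\Big\}.$$

Define
$$\zeta_t=G_t-4L(q_t+2\bar\nu r_t),\qquad \hat\zeta_t=(\zeta_t+4L\nu_t)_+,\qquad \Phi_t=F(w_t)+\frac{(\zeta_t)_+^2}{2L}.$$
We have $G_{t+1}\le G_t+Ls_t$, $q_{t+1}\ge q_t+s_t-\nu_t$ and $r_{t+1}\ge r_t$. Hence $\zeta_{t+1}\le\hat\zeta_t-2Ls_t$, and so
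$$(\zeta_{t+1})_+^2\le(\hat\zeta_t-2Ls_t)^2.$$
Convexity of $x\mapsto x_+^2$ gives $\hat\zeta_t^2-(\zeta_t)_+^2\le8L\nu_t\hat\zeta_t$. Combining these bounds,
$$\mathbb E_{t-1}\Phi_{t+1}-\Phi_t\le\Gamma_t+3L\,\mathbb E_{t-1}s_t^2,\qquad \Gamma_t:=I_t-2\hat\zeta_t\bar s_t+4\nu_t\hat\zeta_t .\tag{8}$$
We will also use $\hat\zeta_t\le\bar G+4L\le2\bar G$.

*Step 2: Bounding the good terms.* At a good time, $I_t\le-G_t^2/(2D_t)$. If $t\ge\rho$, then $r_t\ge1$ and $\nu_t\le\bar\nu$ give
$$q_t+2\bar\nu r_t-\nu_t\ge q_t+\nu_tr_t=\nu_tD_t.$$
In that case,
$$4\nu_t\hat\zeta_t\le4\nu_t(G_t-4\nu_tD_t)_+\le\frac{G_t^2}{4D_t}.$$
If $t<\rho$, we use $4\nu_t\hat\zeta_t\le8\bar G\nu_t$. Thus every good time satisfies
$$\Gamma_t\le-\frac{G_t^2}{4D_t}+8\bar G\nu_t\mathbf 1\{t<\rho\}.\tag{9}$$

*Step 3: Bounding the bad terms.* If $\hat\zeta_t\ge G_t/2$, then $I_t-2\hat\zeta_t\bar s_t\le0$. Otherwise $\zeta_t<G_t/2$, so
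$$G_t<8L(q_t+2\bar\nu r_t)\le16L\mu_tD_t,$$
and hence $I_t\le16L\bar G\mu_t\sqrt{\rho p_t}$.

At a bad time, we also have $4\nu_t\hat\zeta_t\le8\bar G\mu_t\le16\bar G\mu_t\sqrt{\rho p_t}$. In both cases,
$$\Gamma_t\le32L\bar G\mu_t\sqrt{\rho p_t}.\tag{10}$$

*Step 4: Summing.* Since $1\le\theta<2$,
$$\sum_{t<\rho}\nu_t\le2\rho^{\theta/2},\qquad \sum_{t<\rho}\nu_t^2\le\rho^{\theta-1}\sum_{t<\rho}\frac1t\le\rho^{\theta-1}\Lambda .$$
For bad times $t<\rho$, use Cauchy–Schwarz. For bad times $t\ge\rho$, use $\sqrt{\rho p_t}\le2\rho p_t$. Together with (7), these give
$$\mathbb E\sum_{t<\tau,\ t\text{ bad}}\mu_t\sqrt{\rho p_t}\le\sqrt{\rho^{\theta-1}\Lambda\cdot\rho\Lambda}+2\bar\nu\rho\Lambda=3\rho^{\theta/2}\Lambda .$$

Now sum (8) over $t<\tau$. Use (7), (9) and (10), along with $\Phi_\tau\ge F(w_\tau)$ and $\Phi_1\le\Delta+G_1^2/(2L)\le2\Delta$. The left side of the lemma is then at most
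$$2\Delta+6L\bar M+112\,L\Lambda\bar G\rho^{\theta/2}.$$
Finally, $\bar G=L\sqrt{48\bar M/\delta}$, so
$$\frac{\Lambda\bar G\rho^{\theta/2}}{\bar M}\le L\sqrt{48/\delta}\;\frac{\Lambda}{\sqrt{C_0}\,\log(e\rho)} .$$
Since $\Lambda=O(\log C_0+\log(e\rho))$, the right side tends to zero as $C_0\to\infty$, uniformly in $\rho$ and $\theta$. For large $C_0$, the total is at most $8L\bar M$. ∎

**Proof of Theorem 5.** We show that each of the events $F(w_\tau)>H$, $M_\tau>\bar M$ and $\tau=T+1$ has probability at most $\delta/3$. Outside them, $\tau\le T$ and $G_\tau<\epsilon$.

*Step 1: The objective stays below $H$.* Lemma 14 and Markov's inequality give
$$\Pr[F(w_\tau)>H]\le8L\bar M/H=\delta/3.$$

*Step 2: The accumulator stays below $\bar M$.* Suppose that $t<\tau$ and $M_t\ge\bar M/4$. Then $D_t\ge\bar r/4$. Markov's inequality gives
$$\rho p_t\le\frac{\rho^2G_t^2}{D_t^2M_t}\le\frac{3072L^2\rho^2}{\delta\,\bar r^2}\le\frac14$$
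for large $C_0$. So $t$ is good. Moreover,
$$\mathbb E_{t-1}s_t^2\le\frac{\rho G_t^2}{D_t^2}\le\frac{4\rho}{\bar r}\cdot\frac{G_t^2}{D_t}.$$
Since $M_t$ at most doubles in each step, $M_\tau>\bar M$ requires these times to contribute at least $\bar M/2$ to $\sum s_t^2$. By Lemma 14, for large $C_0$,
$$\Pr[M_\tau>\bar M]\le\frac2{\bar M}\cdot\frac{4\rho}{\bar r}\cdot32L\bar M\le\frac\delta3 .$$

*Step 3: Counting the rounds.* Every $t<\tau$ is bad, or is good with $q_t=0$, or has $q_t>0$.

The expected number of bad times is at most $4\rho\Lambda\le4\bar r\bar M$, by (7).

A good time with $q_t=0$ has $G_t^2/D_t\ge\epsilon^2/\bar r$. By Lemma 14, the expected number of these is at most $32L\bar M\bar r/\epsilon^2$.

For the times with positive debt, note that
$$q_{t+1}\le q_t+s_t-\nu_t\mathbf 1\{q_{t+1}>0\}.$$
Telescoping gives $\nu_T\,\#\{t<\tau:q_t>0\}\le\sum_{t<\tau}s_t$. To bound this sum at good times, use $\bar s_t\le\sqrt\rho\,G_t/D_t\le(\sqrt\rho/\epsilon)G_t^2/D_t$ and Lemma 14. At bad times, use Cauchy–Schwarz and (7). We obtain
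$$\mathbb E\sum_{t<\tau}s_t\le\frac{32L\bar M\sqrt\rho}\epsilon+\sqrt{8\rho\Lambda\bar M}\le\frac{35L\bar M\sqrt\rho}\epsilon .$$

Adding the three counts,
$$\Pr[\tau=T+1]\le\frac{\mathbb E[\tau-1]}T\le36L\bar M\Big(\frac{\bar r}{T\epsilon^2}+\frac{\sqrt\rho}{T^{\theta/2}\epsilon}\Big).$$
This is at most $\delta/3$ once
$$T\ge\frac{216L\bar M\bar r}{\delta\epsilon^2}+\Big(\frac{216L\bar M\sqrt\rho}{\delta\epsilon}\Big)^{2/\theta}.$$
Substituting $\bar M=\bar r^{\,\theta}$ and $\bar r=C_0\rho\log^2(e\rho)$ proves the theorem. ∎

## Appendix F: Obtaining the Matching Rate for AdaGrad-Norm

**Proof of Proposition 8.** Here $\rho=1+\sigma_1^2$ again, and we take $\inf F=0$. Put
$$\tilde\eta_t=\frac{\eta}{\sqrt{b_{t-1}^2+\rho G_t^2+\sigma_0^2}},\qquad \omega_t=\mathbb E_{t-1}\frac{\|g_t\|^2}{b_t^2},\qquad c_0=2\sigma_0\eta+\frac{L\eta^2}2 .$$
Lemmas 5 and 23 of [FTC+22] state that
$$\frac{\tilde\eta_t}2\big(1-4\sigma_1\sqrt{\omega_t}\big)G_t^2\le\mathbb E_{t-1}[F(w_t)-F(w_{t+1})]+c_0\omega_t,$$
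$$\mathbb E\sum_{t\le T}\omega_t\le\Lambda:=\log\Big(e+\frac{\sigma_0^2T+\rho T(G_1+\eta LT)^2}{b_0^2}\Big).$$
Since $G_1^2\le2L\Delta$, we have $\Lambda=O(\log(e\rho T))$. Using $2\sigma_1\sqrt{\omega_t}\le\frac14+4\rho\omega_t$ and $\tilde\eta_tG_t\le\eta/\sqrt\rho$, we get
$$\tfrac14\tilde\eta_tG_t^2\le\mathbb E_{t-1}[F(w_t)-F(w_{t+1})]+(c_0+4\eta\sqrt\rho\,G_t)\,\omega_t .$$

Following the strategy of [AK23], we first bound the objective. Let $\tau$ be the first $t$ with $F(w_t)>H$, capped at $T+1$. For $H=C_1\rho\Lambda^2$ with $C_1$ large,
$$\mathbb E F(w_\tau)+\frac14\mathbb E\sum_{t<\tau}\tilde\eta_tG_t^2\le\Delta+\big(c_0+4\eta\sqrt{2\rho LH}\big)\Lambda\le\frac{\delta H}4 .$$
By Markov's inequality, with probability at least $1-\delta/2$, we have $\tau=T+1$ and $\sum_{t\le T}\tilde\eta_tG_t^2\le4H$.

Next, fix $A>0$. Let $\tau'$ be the first $t$ with $A_t:=\sum_{s\le t}G_s^2>A$, capped at $T+1$. Since $\{t<\tau'\}\in\mathcal F_{t-1}$,
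$$\mathbb E\big[b_{\tau'-1}^2+\sigma_0^2\big]\le B:=b_0^2+2\sigma_0^2T+\rho A .$$
So $b_{\tau'-1}^2+\sigma_0^2\le2B/\delta$ with probability at least $1-\delta/2$.

If both events hold and $\tau'\le T$, then
$$4H\ge\sum_{t\le\tau'}\tilde\eta_tG_t^2\ge\frac{\eta A_{\tau'}}{\sqrt{2B/\delta+\rho A_{\tau'}}}\ge\frac{\eta A}{\sqrt{3B/\delta}} .$$
This is false for $A=C_2(\rho H^2+\sigma_0H\sqrt T)$ with $C_2$ large. Hence $\sum_{t\le T}G_t^2\le A$ with probability at least $1-\delta$. ∎
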